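# Rényi geometry of multivariate Markov chains: a sharp Pythagorean theorem and the complexity of the closest product chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi, Wang and Wolfer proved a Pythagorean identity showing that a Markov chain with $d$ coordinates has a unique closest product chain in Kullback–Leibler (KL) divergence. We extend this theorem to the Rényi divergence of order $\alpha$ between trajectories of any length $n\le\infty$, and determine exactly how far it extends. If $\alpha\ge1$ or $\alpha>1-1/(nd)$, the closest product chain is unique and is the product of the marginal chains of a tilted chain. It satisfies a Pythagorean inequality whose remainder has the optimal Rényi order $\min\{1,1-nd(1-\alpha)\}$. For every other $\alpha$ uniqueness can fail, and strictly below the threshold the problem is NP-hard. For the divergence rate, the KL order is thus the exact boundary. With $N$ states and fixed $d\ge2$, the problem is solvable in polynomial time for $\alpha\ge1$. For each $\alpha<1$ it can be approximated within a factor $O(N\ln N)$, up to any inverse-polynomial additive error, but not within $N^{1-\delta}$ unless $\mathsf P=\mathsf{NP}$.

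**Key words.** Markov chains, Rényi divergence rate, information projection, Pythagorean inequality, distance to independence, large deviations, hardness of approximation

**MSC codes.** 60J10, 60F10, 94A17, 68Q17

## 1. Introduction

Let $p$ be the joint law of $d\ge2$ random variables on finite sets. In KL divergence, the product law closest to $p$ is the product of its marginals. No such formula is known for the Rényi divergence
$$\widetilde D_\alpha(p\|q):=\frac1{\alpha-1}\ln\sum_\omega p(\omega)^\alpha q(\omega)^{1-\alpha},$$
but the problem remains well behaved on a range of orders. For $d=2$, Lapidoth and Pfister [14] showed that it is convex when $\alpha\ge1/2$, and not in general below. For $d$ factors and $\alpha>1-1/d$, Tomamichel and Hayashi [18, Proposition 15] showed that the minimizer is unique, and they related the minimum to error exponents for testing independence.

Now let $P$ be a transition matrix on a finite space $\mathcal X=\mathcal X^{(1)}\times\dots\times\mathcal X^{(d)}$ with $N$ states. Write $\mathcal L_\otimes$ for the set of product chains $L=\otimes_{i=1}^dL_i$, where $L(x,y)=\prod_iL_i(x^i,y^i)$. For a positive probability mass $\pi$ with marginals $\pi^{(i)}$, put
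$$D^\pi_{KL}(P\|L):=\sum_{x,y}\pi(x)P(x,y)\ln\frac{P(x,y)}{L(x,y)},\qquad P^{(i)}_\pi(a,b):=\frac{\sum_{x^i=a,\,y^i=b}\pi(x)P(x,y)}{\pi^{(i)}(a)}.$$
The central theorem of Choi, Wang and Wolfer [5, Theorem 2.9] is the identity
$$D^\pi_{KL}(P\|\otimes_iL_i)=D^\pi_{KL}(P\|\otimes_iP^{(i)}_\pi)+\sum_{i=1}^dD^{\pi^{(i)}}_{KL}(P^{(i)}_\pi\|L_i).\tag{1.1}$$
It makes $\otimes_iP^{(i)}_\pi$ the unique closest product chain. For the $\alpha$-divergence, those authors optimize one factor at a time and note that the objective does not increase [5, Section 2.1.2]. They do not identify the joint minimizer.

For which orders does the geometry of (1.1) survive? The Rényi divergence of a trajectory is not a sum of one-step terms, so the answer may depend on the horizon. We therefore consider
$$D^\pi_{\alpha,n}(P\|L):=\frac1n\widetilde D_\alpha(\mathbb P_n\|\mathbb L_n),\qquad \mathbb I^\pi_{\alpha,n}(P):=\min_{L\in\mathcal L_\otimes}D^\pi_{\alpha,n}(P\|L),\tag{1.2}$$
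where $\mathbb P_n,\mathbb L_n$ are the laws of $(X_0,\dots,X_n)$ under $P$ and $L$ with $X_0\sim\pi$. For $n=1$ the minimizers are those of the $\alpha$-divergence problem of [5]. The limit $n=\infty$ is the Rényi divergence rate [17], whose order $1/2$ is used in testing and estimating Markov chains [4, 6].

The answer depends on one number:
$$\theta:=\begin{cases}nd(1-\alpha),&0<\alpha<1,\\0,&\alpha\ge1.\end{cases}\tag{1.3}$$
Our main result, Theorem 2.3, gives uniqueness, a fixed-point description and a Pythagorean inequality whenever $\theta<1$. It contains (1.1) as the case $\alpha=n=1$. Neither the range nor the order of the remainder can be improved (Proposition 2.6). The same number governs computation: the problem is solvable in polynomial time for $\theta\le1$ and is NP-hard for $\theta>1$. For the rate with $\alpha<1$, we determine the best polynomial-time approximation factor up to $N^{o(1)}$ (Theorems 3.1 and 3.3).

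The closest earlier results, besides [5], are those for probability masses in [14, 18] and the linear convergence of alternating minimization for two factors in [19]. There the threshold lies strictly below $1$. For Markov chains it moves to $1$ as the horizon grows, even when $d=2$. The Rényi Pythagorean inequalities of [9, 13] require an $\alpha$-convex set, which the trajectory laws of product chains do not form. Techniques borrowed from elsewhere are credited where they are used.

### 1.1. A motivating example: synchronized particles

Let $\Gamma=\mathbb Z_2^2$, $g_0=(1,0)$, $g_1=(0,1)$ and $\mathcal X=\Gamma^d$, with $\pi$ uniform. Let $c(x)\in\mathbb Z_2$ be the sum of the four bits of $x^1$ and $x^2$. The chain $P_0$ adds $g_{c(x)}$ to every coordinate. This move preserves $c$, so $P_0$ is a symmetric permutation matrix, and all particles repeat the same move forever.

Let $B_p$ be the chain on $\Gamma$ that adds $g_0$ with probability $p$ and $g_1$ otherwise. For $\alpha<1$ and finite $n$,
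$$\exp\big(-n(1-\alpha)D^\pi_{\alpha,n}(P_0\|B_p^{\otimes d})\big)=\tfrac12\big(p^\theta+(1-p)^\theta\big).\tag{1.4}$$
For $\theta<1$ the best choice is $p=1/2$. For $\theta>1$ it is better to commit to one move, and $p=0$ and $p=1$ tie. A product chain must choose afresh at each of $n$ times and $d$ coordinates, which explains the product $nd$.

### 1.2. Organization of the paper

Section 2 introduces tilted chains. The Pythagorean theorem is proved in Section 2.1 and shown to be sharp in Section 2.2. Section 2.3 treats time reversal and large deviations. Section 3.1 establishes the computational threshold, and Section 3.2 gives the matching approximation algorithm.

## 2. Rényi distance to independence of Markov chains

Throughout, $d\ge2$, each factor has at least two states, $\alpha>0$, and $\pi$ is positive. When $n=\infty$, we assume that $P$ is irreducible and $\pi$ is its stationary distribution. We write $(\mu\boxtimes R)(x,y):=\mu(x)R(x,y)$. The chain $U_i$ has uniform rows on $\mathcal X^{(i)}$, and $U:=\otimes_iU_i$. A product chain $L$ is *admissible* if $L(x,y)>0$ whenever $P(x,y)>0$.

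**Definition 2.1** (Rényi divergence with horizon $n$). Let $A_L(x,y):=P(x,y)^\alpha L(x,y)^{1-\alpha}$, read as $0$ if $P(x,y)=0$, and let $Z_n(L):=\pi A_L^n\mathbf 1$. For $\alpha\ne1$,
$$D^\pi_{\alpha,n}(P\|L):=\frac{\ln Z_n(L)}{n(\alpha-1)},\qquad D^\pi_{\alpha,\infty}(P\|L):=\frac{\ln\rho(A_L)}{\alpha-1},$$
where $\rho$ is the spectral radius. For $\alpha=1$, set $D^\pi_{1,n}:=\frac1n\sum_{t=0}^{n-1}D_{KL}^{\pi P^t}$ and $D^\pi_{1,\infty}:=D^\pi_{KL}$. If $\alpha\ge1$ and $L$ is not admissible, all these values are $+\infty$.

For finite $n$ this agrees with (1.2). The case $n=\infty$ is the limit as $n\to\infty$, by Gelfand's formula.

The minimum in (1.2) is attained, because the objective is continuous from the compact set $\mathcal L_\otimes$ to $[0,\infty]$. For $\alpha>1$, it tends to $\infty$ at non-admissible points because $A_L\ge P^\alpha$ entrywise and every edge of $P$ begins a path of length $n$ or, if $n=\infty$, lies on a cycle.

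We shall often smooth a product chain by setting $L^s:=\otimes_i((1-s)L_i+sU_i)$ for $0<s<1$. Since $L^s\ge(1-s)^dL$,
$$D^\pi_{\alpha,n}(P\|L^s)\le D^\pi_{\alpha,n}(P\|L)-d\ln(1-s).\tag{2.1}$$

**Definition 2.2** (Tilted chain and its marginal chains). Let $L$ be admissible. For finite $n$, define a law on trajectories and a pair $(\mu_L,R_L)$ by
$$\mathbb T_L(x_0,\dots,x_n):=\frac{\pi(x_0)\prod_{t=1}^nA_L(x_{t-1},x_t)}{Z_n(L)},\qquad(\mu_L\boxtimes R_L)(x,y):=\frac1n\sum_{t=1}^n\mathbb T_L(X_{t-1}=x,X_t=y).$$
For $n=\infty$, let $\ell,r$ be the left and right Perron vectors of $A_L$ with $\sum_x\ell(x)r(x)=1$, and put
$$\mu_L(x):=\ell(x)r(x),\qquad R_L(x,y):=\frac{A_L(x,y)r(y)}{\rho(A_L)r(x)},$$
so that $R_L$ is $\mu_L$-stationary. In both cases, let
$$\Psi(L):=\otimes_{i=1}^d(R_L)^{(i)}_{\mu_L}.$$
For admissible $M,L$, let $\Delta(M,L):=\frac1n\widetilde D_{KL}(\mathbb T_M\|\mathbb T_L)$ if $n<\infty$, and $\Delta(M,L):=D^{\mu_M}_{KL}(R_M\|R_L)$ if $n=\infty$.

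The mass $\mu_L$ is positive and $R_L$ has the same zeros as $P$. Hence $\Psi(L)$ is again admissible.

### 2.1. The closest product chain and a Pythagorean theorem

**Theorem 2.3.** Let $n\in\mathbb N\cup\{\infty\}$ and suppose that $\theta<1$.

1. (Closest product chain) Problem (1.2) has a unique minimizer $\widehat L=\otimes_i\widehat L_i$. It is the only admissible solution of $\Psi(L)=L$. We write $\mu:=\mu_{\widehat L}$.

2. (Pythagorean identity) For every admissible $L$,
$$D^\pi_{\alpha,n}(P\|L)=D^\pi_{\alpha,n}(P\|\widehat L)+\sum_{i=1}^dD_{KL}^{\mu^{(i)}}(\widehat L_i\|L_i)+\frac{\Delta(\widehat L,L)}{\alpha-1},\tag{2.2}$$
where the last term is absent if $\alpha=1$.

3. (Pythagorean inequality) For every $L\in\mathcal L_\otimes$,
$$D^\pi_{\alpha,n}(P\|L)\ge D^\pi_{\alpha,n}(P\|\widehat L)+\sum_{i=1}^dD^{\mu^{(i)}}_{1-\theta,1}(\widehat L_i\|L_i).\tag{2.3}$$

4. (Geometric convergence) If $\alpha<1$, then for all $k\ge0$,
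$$D^\pi_{\alpha,n}(P\|\Psi^k(U))-\mathbb I^\pi_{\alpha,n}(P)\le\sum_{i=1}^dD_{KL}^{\mu^{(i)}}(\widehat L_i\|\Psi^k(U)_i)\le\theta^k\ln N.$$

*Remark 2.4* (The KL case and partitions). If $\alpha=n=1$, then $\mu_L=\pi$ and $R_L=P$. Thus $\widehat L=\otimes_iP_\pi^{(i)}$, and (2.2) is (1.1). By treating the blocks of a partition of the coordinates as single coordinates, Theorem 2.3 also extends the identity of [5, Section 2.3], with $d$ the number of blocks.

*Proof.* Abbreviate $D(L):=D^\pi_{\alpha,n}(P\|L)$. We begin with an identity for arbitrary admissible $M,L$:
$$D(L)-D(M)=\sum_i\sum_{a,b}\mu_M^{(i)}(a)\Psi(M)_i(a,b)\ln\frac{M_i(a,b)}{L_i(a,b)}+\frac{\Delta(M,L)}{\alpha-1}.\tag{2.4}$$
Terms with $\Psi(M)_i(a,b)=0$ are omitted. Since $M$ and $L$ are products, the sum in (2.4) equals $\sum_{x,y}(\mu_M\boxtimes R_M)(x,y)\ln(M/L)(x,y)$. This settles $\alpha=1$, where there is no last term. For $\alpha\ne1$ and finite $n$, take the $\mathbb T_M$-expectation of
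$$\ln\frac{\mathbb T_M}{\mathbb T_L}=(1-\alpha)\sum_{t=1}^n\ln\frac ML(X_{t-1},X_t)+\ln\frac{Z_n(L)}{Z_n(M)}$$
and divide by $n(\alpha-1)$. For $n=\infty$, expand $\ln(R_M/R_L)$ in the same way. The terms involving Perron vectors cancel because $R_M$ is $\mu_M$-stationary.

Next, we show that any minimizer $M$ is admissible. This is clear for $\alpha\ge1$. If $\alpha<1$, then $n$ is finite and $M$ maximizes $Z_n$. Were $M$ not admissible, some trajectory of positive $\mathbb P_n$-probability would contribute nothing to $Z_n(M)$. As $M^s\ge(1-s)^dM$ and $M^s\ge s^d/N$, we would have
$$Z_n(M^s)\ge(1-s)^\theta Z_n(M)+Cs^\theta$$
with $C>0$ independent of $s$. Since $\theta<1$, the right side exceeds $Z_n(M)$ for small $s$, a contradiction.

We claim also that $\Psi(M)=M$. Apply (2.4) with $L_i=(1-s)M_i+s\Psi(M)_i$. This defines an admissible chain for all real $s$ near $0$, because $\Psi(M)_i$ vanishes wherever $M_i$ does. The function $s\mapsto\Delta(M,L)$ is smooth, nonnegative and zero at $0$, so its derivative there vanishes. For $n=\infty$, smoothness holds because the Perron root is simple. Minimality now gives
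$$0=\frac{\mathrm d}{\mathrm ds}D(L)\Big|_{s=0}=-\sum_i\sum_a\mu_M^{(i)}(a)\Big(\sum_b\frac{\Psi(M)_i(a,b)^2}{M_i(a,b)}-1\Big).$$
Each bracket is a $\chi^2$-divergence and each weight is positive. Hence $\Psi(M)=M$.

Now let $\widehat L$ be any admissible fixed point, and put $\mu=\mu_{\widehat L}$. Taking $M=\widehat L$ in (2.4) proves item (2).

We turn to item (3). For $\alpha\ge1$ it follows from (2.2) and $\Delta\ge0$, the left side being infinite if $L$ is not admissible. For $\alpha<1$, work under $\mathbb T_{\widehat L}$ and put $\xi_{t,i}:=(L_i/\widehat L_i)(X^i_{t-1},X^i_t)$. Hölder's inequality with $nd$ equal exponents, followed by the AM–GM inequality in $t$, gives
$$\frac{Z_n(L)}{Z_n(\widehat L)}=\mathbb E\prod_{t,i}\xi_{t,i}^{1-\alpha}\le\prod_{t,i}\big(\mathbb E\,\xi_{t,i}^\theta\big)^{1/(nd)}\le\prod_i\Big(\frac1n\sum_t\mathbb E\,\xi_{t,i}^\theta\Big)^{1/d}.$$
By the fixed-point equation,
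$$\frac1n\sum_t\mathbb E\,\xi_{t,i}^\theta=\sum_{a,b}\mu^{(i)}(a)\widehat L_i(a,b)^{1-\theta}L_i(a,b)^\theta=\exp\big(-\theta D^{\mu^{(i)}}_{1-\theta,1}(\widehat L_i\|L_i)\big).$$
Taking logarithms and dividing by $n(\alpha-1)=-\theta/d$ yields (2.3).

The remainder in (2.3) is positive unless $L=\widehat L$. Thus every admissible fixed point is the unique minimizer. We have seen that one exists, so item (1) follows.

It remains to prove item (4). Let $\Lambda(L):=\sum_iD^{\mu^{(i)}}_{KL}(\widehat L_i\|L_i)$. By (2.2),
$$0\le D(L)-D(\widehat L)=\Lambda(L)-\frac{\Delta(\widehat L,L)}{1-\alpha}.$$
This gives the first inequality, and also $\Delta(\widehat L,L)\le(1-\alpha)\Lambda(L)$. For a uniformly random time $t$, the pair $(X^i_{t-1},X^i_t)$ has law $\mu^{(i)}\boxtimes\widehat L_i$ under $\mathbb T_{\widehat L}$ and law $\mu_L^{(i)}\boxtimes\Psi(L)_i$ under $\mathbb T_L$. The chain rule and data processing give
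$$D^{\mu^{(i)}}_{KL}(\widehat L_i\|\Psi(L)_i)\le n\Delta(\widehat L,L).$$
Summing over $i$ yields $\Lambda(\Psi(L))\le\theta\Lambda(L)$. Finally, $\Lambda(U)\le\ln N$. ∎

### 2.2. Sharpness of the range and of the remainder

We return to the example of Section 1.1. The next lemma allows substochastic matrices, since these arise in Section 3.1.

**Lemma 2.5.** Let $P=P_0$ and $1\le\theta<\infty$. For all substochastic matrices $L_1,\dots,L_d$ on $\Gamma$, we have $Z_n(\otimes_iL_i)\le1/2$. Equality holds if all $L_i$ equal $B_0$ or all equal $B_1$. If $\theta>1$, it holds in no other case.

*Proof.* Under $\mathbb P_n$, each pair $(X^i_{t-1},X^i_t)$ is uniform on the eight pairs $(a,a+g_j)$. By the AM–GM inequality,
$$Z_n(L)=\mathbb E\prod_{t,i}L_i(X^i_{t-1},X^i_t)^{1-\alpha}\le\frac1{8d}\sum_{i,a,j}L_i(a,a+g_j)^\theta\le\frac12.$$
The two cases of equality follow from (1.4).

Suppose that $\theta>1$ and equality holds. The second inequality forces each row $L_i(a,\cdot)$ to be a point mass at some $a+g_{j(i,a)}$. The first forces $L_i(x^i,x^i+g_{c(x)})$ to be independent of $i$, for every $x$. So $j(1,x^1)=\dots=j(d,x^d)$ for every $x$, and $j$ is constant. ∎

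**Proposition 2.6.** Fix $d\ge2$, $n\in\mathbb N\cup\{\infty\}$ and $\alpha>0$.

1. (Optimal remainder) If $\theta<1$, there are $\pi$, $P$ and $L\ne\widehat L$ for which (2.3) is an equality, and for which it fails when $1-\theta$ is replaced by any larger order.

2. (Optimal range) If $\theta\ge1$, some symmetric $P$ with uniform $\pi$ has at least two closest product chains. If $1<\theta\le\infty$, this $P$ can be chosen with all entries positive.

*Proof.* We start with item (1). For $\alpha<1$, take $P=P_0$. At $L=B_{1/2}^{\otimes d}$ the matrix $A_L$ is a multiple of $P_0$, so $\Psi(L)=L$ and $\widehat L=B_{1/2}^{\otimes d}$. By (1.4), the divergence at $B_p^{\otimes d}$ exceeds the minimum by
$$-\frac d\theta\ln\big(2^{\theta-1}(p^\theta+(1-p)^\theta)\big)=d\,\widetilde D_{1-\theta}\big((\tfrac12,\tfrac12)\,\|\,(p,1-p)\big).$$
This is equality in (2.3).

For $\alpha\ge1$, take $\mathcal X=\{0,1\}^d$ with $\pi$ uniform. Let $P$ flip one of the first two coordinates, chosen by a fair coin, and resample coordinates $3,\dots,d$ uniformly. This chain is symmetric and irreducible, and $\Psi(U)=U$. Let $L_1=L_2$ flip with probability $p$, and let $L_i=U_i$ for $i\ge3$. Then $L/U=4p(1-p)$ on every edge of $P$. The excess divergence is therefore
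$$-\ln(4p(1-p))=2\widetilde D_{KL}\big((\tfrac12,\tfrac12)\,\|\,(p,1-p)\big),$$
which is again equality. In both cases take $p=1/4$. The two-point Rényi divergence is then strictly increasing in its order [9, Theorem 3], and item (1) follows.

For item (2), Lemma 2.5 settles $\theta=1$. For $\theta>1$, let $P_\epsilon:=(1-\epsilon)P_0+\epsilon U$. Let $\phi$ exchange the two bits of every coordinate and then add $g_0$ to the first coordinate. This bijection acts coordinatewise, exchanges the moves $g_0$ and $g_1$, and changes $c$. Hence $P_\epsilon(\phi x,\phi y)=P_\epsilon(x,y)$. A unique minimizer would be $\phi$-invariant, and so would lie in the compact set
$$\mathcal C:=\{L\in\mathcal L_\otimes:L_2(a,a+g_0)=L_2(a,a+g_1)\text{ for }a=(0,0),(1,1)\}.$$

Consider $\epsilon=0$. For finite $n$, Lemma 2.5 gives $\max_{\mathcal C}Z_n<1/2=\max Z_n$. For $n=\infty$, every two-cycle of $P_0$ visits a state with $x^2\in\{(0,0),(1,1)\}$. Thus $\rho(A_L)\le2^{-(1-\alpha)/2}$ on $\mathcal C$, whereas $\rho(A_L)=1$ at $B_1^{\otimes d}$. Both $Z_n$ and $\rho(A_L)$ are jointly continuous in $(\epsilon,L)$. So for small $\epsilon>0$ no minimizer lies in $\mathcal C$, and the minimizer is not unique. ∎

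### 2.3. Time reversal and large deviations

The second part of [5, Theorem 2.9] states that the KL distance to independence is invariant under time reversal when $\pi$ is a product. For the rate, neither restriction is needed.

**Proposition 2.7** (Bisection property). Let $P$ be irreducible with time reversal $P^*$. Then $\mathbb I^\pi_{\alpha,\infty}(P)=\mathbb I^\pi_{\alpha,\infty}(P^*)$ for every $\alpha>0$.

*Proof.* By (2.1), it suffices to consider positive product chains $L$. Such a chain has a product stationary distribution $\nu$, and its reversal $L^*$ with respect to $\nu$ is a positive product chain. With $w:=\pi^\alpha\nu^{1-\alpha}$,
$$P^*(x,y)^\alpha L^*(x,y)^{1-\alpha}=A_L(y,x)\,w(y)/w(x).$$
This matrix has the same spectral radius as $A_L$, which settles $\alpha\ne1$. For $\alpha=1$, the two divergences differ by $\sum_{x,y}\pi(y)P(y,x)\big(\ln\frac\pi\nu(y)-\ln\frac\pi\nu(x)\big)$, which vanishes by stationarity. ∎

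The Rényi distances also describe the fluctuations of the KL distance to independence computed from data. For a probability mass $Q=\nu\boxtimes R$ on $\mathcal X^2$, put $J(Q\|L):=D^\nu_{KL}(R\|L)$ and $\mathbb I(Q):=\min_{L\in\mathcal L_\otimes}J(Q\|L)$.

**Corollary 2.8** (Empirical distance to independence). Let $(X_t)$ be an irreducible chain with transition matrix $P$, and let $E_m:=\frac1m\sum_{t=1}^m\delta_{(X_{t-1},X_t)}$. For $\alpha>0$ and $\lambda=1-1/\alpha$,
$$\lim_{m\to\infty}\frac1m\ln\mathbb E\,e^{m\lambda\mathbb I(E_m)}=\lambda\,\mathbb I^\pi_{\alpha,\infty}(P).$$

*Proof.* We may assume $\alpha\ne1$. Let $\mathcal Q$ be the set of $Q$ with equal marginals that are supported on the edges of $P$. The sequence $E_m$ satisfies a large deviation principle with rate $J(Q\|P)$ on $\mathcal Q$ and $+\infty$ elsewhere [7, Section 3.1.3]. For $(X,Y)\sim Q$, Gibbs' inequality gives $\mathbb I(Q)=\sum_iH(Y^i|X^i)-H(Y|X)$, which is continuous in $Q$. By Varadhan's lemma, the limit equals
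$$\frac1\alpha\max_{Q\in\mathcal Q}\{(\alpha-1)\mathbb I(Q)-\alpha J(Q\|P)\}.$$
For $Q\in\mathcal Q$ and admissible $L$,
$$0\le J(Q\|R_L)=\alpha J(Q\|P)+(1-\alpha)J(Q\|L)+\ln\rho(A_L),$$
with equality at $Q=\mu_L\boxtimes R_L$. This is the known variational formula (see [1])
$$(\alpha-1)D^\pi_{\alpha,\infty}(P\|L)=\max_{Q\in\mathcal Q}\{(\alpha-1)J(Q\|L)-\alpha J(Q\|P)\}.$$
If $\alpha<1$, take the supremum over admissible $L$. By smoothing, the restriction to admissible chains affects neither side. If $\alpha>1$, take $L=\widehat L$. Replacing $J(Q\|\widehat L)$ by $\mathbb I(Q)$ cannot increase the bracket. It leaves the bracket unchanged at the maximizer $\mu_{\widehat L}\boxtimes R_{\widehat L}$, because $\Psi(\widehat L)=\widehat L$. In both cases the claim follows. ∎

## 3. Computing the closest product chain

In this section $d$, $n$ and a rational $\alpha$ are fixed. The input consists of $\pi$ and $P$, written out as rational arrays, and a rational tolerance $\varepsilon\in(0,1)$. For $\alpha<1$ we put $\underline\alpha:=\min\{\alpha,1-\alpha\}$.

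For a given admissible rational $L$, the divergence can be evaluated to $k$ bits in time polynomial in $k$ and the input length. When $n=\infty$, one rounds the entries of $A_L$ with small relative error, which changes $\rho$ by at most the same relative error. One then approximates the largest real root of the characteristic polynomial.

### 3.1. A computational threshold

**Theorem 3.1.** Let $d\ge2$ and $n\in\mathbb N\cup\{\infty\}$.

1. (Polynomial time) If $\theta\le1$, a product chain with divergence at most $\mathbb I^\pi_{\alpha,n}(P)+\varepsilon$ can be found in time polynomial in the input length and $\ln(1/\varepsilon)$.

2. (Hardness for finite horizons) If $1<\theta<\infty$, there is $\varepsilon_0>0$ such that computing $\mathbb I^\pi_{\alpha,n}(P)$ within $\varepsilon_0$ is NP-hard.

3. (Hardness for the rate) Let $n=\infty$, $\alpha<1$ and $0<\delta<1$. Unless $\mathsf P=\mathsf{NP}$, no algorithm running in time polynomial in the input length and $1/\varepsilon$ always returns a number between $\mathbb I^\pi_{\alpha,\infty}(P)$ and $N^{1-\delta}\,\mathbb I^\pi_{\alpha,\infty}(P)+\varepsilon$. This holds even for positive $P$.

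*Remark 3.2.* As in Littman's reduction for memoryless policies [15], item (3) exploits that a factor must behave identically at every visit to a state. The chains built for item (3) are not reversible, and we do not determine the approximation factor for reversible chains.

*Proof.* We first prove item (1). The case $\alpha=1$ is explicit. For other $\alpha$, we check that the objective is convex in $(L_1,\dots,L_d)$, as is done for probability masses in [14]. If $\alpha<1$, each term of $Z_n$ is a nonnegative multiple of a monomial whose nonnegative exponents sum to $\theta\le1$. So $Z_n$ is concave and $-\ln Z_n$ is convex. If $\alpha>1$, each nonzero term is log-convex, so $\ln Z_n$ is convex. Convexity passes to the limit $n=\infty$.

By (2.1), restricting to $L_i\ge sU_i$ with $s=\varepsilon/(4d)$ costs at most $\varepsilon/2$. Changing the entries of the $L_i$ by factors within $e^{\pm u}$ changes the objective by at most $du$. Thus the objective is $(dN/s)$-Lipschitz on this product of simplices. The ellipsoid method minimizes a convex Lipschitz function on such a set, given approximate evaluations, in time polynomial in the dimension and in the logarithms of the Lipschitz constant and the inverse accuracy [10, Section 4.3].

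Next, we prove item (2). Let $\mathrm{mc}(G)$ be the largest fraction of the edges of a graph $G$ that lie in a cut. There is a rational $\kappa\in(0,1)$ such that computing $\mathrm{mc}(G)$ within $6\kappa$ is NP-hard [2, 16].

Let $V$ be the vertex set and $\mathcal X^{(i)}=V\times\Gamma$. From a state $((v_i,a_i))_{i\le d}$, the chain $P$ keeps all the $v_i$. If $v_1=v_2$, it moves $(a_i)$ according to $P_0$. Otherwise it adds $g_0$ to $a_1$ and $g_1$ to every other $a_i$.

Let $(u,v)$ be a uniformly random oriented edge, and let $\tau\in(0,1)$ be chosen below. Define $\pi_0$ by taking $(v_i)=(v,\dots,v)$ with probability $1-\tau$ and $(v_i)=(u,v,\dots,v)$ otherwise, with $(a_i)$ independent and uniform. Then
$$\pi_0A_L^n\mathbf 1=(1-\tau)\,\mathbb Ez_v+\tau\,\mathbb Ez_{uv}.$$
Here $z_v\le1/2$ is the quantity of Lemma 2.5 for the restrictions of the $L_i$ to $\{v\}\times\Gamma$. The number $z_{uv}\in[0,1]$ is a continuous function of the restrictions at $u$ and $v$. It equals $p(1-q)$ when these are all $B_p$ at $u$ and all $B_q$ at $v$, with $p,q\in\{0,1\}$.

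By Lemma 2.5 and compactness, there is a rational $\eta\in(0,1)$, depending only on $n,d,\alpha,\kappa$, with the following property. Every vertex with $z_v>1/2-\eta$ has all its restrictions so close to one $B_{p_v}$, with $p_v\in\{0,1\}$, that
$$z_{uv}\le p_u(1-p_v)+\kappa$$
for any two such vertices. Label the remaining vertices arbitrarily, and let $b$ be the probability that $v$ is one of them. With $\tau=\eta/4$,
$$\pi_0A_L^n\mathbf 1\le(1-\tau)\big(\tfrac12-\eta b\big)+\tau\big(\tfrac12\mathrm{mc}(G)+\kappa+2b\big)\le\zeta+\tau\kappa,\qquad\zeta:=\frac{1-\tau+\tau\,\mathrm{mc}(G)}2.$$
Using $B_0$ and $B_1$ on the two sides of a maximum cut attains $\zeta$.

To make the initial law positive, let $\pi$ be the mixture of $\pi_0$ and the uniform mass with weights $1-\tau\kappa$ and $\tau\kappa$. Since $A_L$ is substochastic, this changes each value by at most $\tau\kappa$. Therefore
$$\big|\exp\big(-n(1-\alpha)\mathbb I^\pi_{\alpha,n}(P)\big)-\zeta\big|\le2\tau\kappa.$$
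Knowing $\mathbb I^\pi_{\alpha,n}(P)$ within $\varepsilon_0:=\tau\kappa/n$ thus determines $\mathrm{mc}(G)$ within $6\kappa$.

Finally, we prove item (3) by reduction from 3-SAT. Take $m$ clauses, each on three distinct variables, with variable set $V$ of size at most $3m$. Let $K\ge4m$ and $T=(2K+1)m$. Set
$$\mathcal X^{(1)}=\mathbb Z_T,\qquad\mathcal X^{(2)}=V\times\{0,1\},\qquad\mathcal X^{(i)}=\{0,1\}\quad(i\ge3).$$
The first coordinate is a clock, divided into $m$ consecutive blocks of length $2K+1$. The chain $S$ advances the clock, sets coordinates $3,\dots,d$ to $0$, and moves the second coordinate as follows.

- At the first step of block $j$, it jumps to $(v,0)$, where $v$ is a uniformly chosen variable of clause $j$. This selects a literal of that clause.
- At the other $2K$ steps, $(v,b)$ moves to $(v,1-b)$ if $\neg v$ occurs in clause $j$, and stays put otherwise.

Let $P:=(1-\epsilon)S+\epsilon U$ with $\epsilon=2^{-K}/(2T)$.

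Suppose that the formula is satisfiable, and fix a satisfying assignment. Let $F$ keep $(v,b)$ when $v$ is true and flip $b$ when $v$ is false. Take $L_2=(1-1/T)F+U_2/T$, and let the other factors move as under $S$. Selecting a true literal in each clause gives a closed path of length $T$. Its $P$-probability is at least $\frac123^{-m}$, and its $L$-probability is at least $\frac14(6mT)^{-m}$. Hence $\rho(A_L)^T\ge(24mT)^{-m}$, and
$$\mathbb I^\pi_{\alpha,\infty}(P)\le I_{\rm yes}:=\frac{m\ln(24mT)}{(1-\alpha)T}.$$

Suppose instead that the formula is unsatisfiable, and let $L$ be any product chain. From each state there are $9^m$ paths of length $2T$ using only edges of $S$. Each traverses every block in full, so it selects both $v$ and $\neg v$ for some variable $v$. Its second coordinate then stays at $(v,0)$ at least $K$ times, and moves from $(v,0)$ to $(v,1)$ at least $K$ times. Its $L$-probability is therefore at most $\max_p(p(1-p))^K=4^{-K}$.

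These paths have total $L$-probability at most $9^m4^{-K}\le2^{-K}$. All other paths have total $P$-probability at most $2T\epsilon=2^{-K}$. Hölder's inequality on each of the two classes gives $A_L^{2T}\mathbf 1\le2^{1-K\underline\alpha}\mathbf 1$. Hence
$$\mathbb I^\pi_{\alpha,\infty}(P)\ge I_{\rm no}:=\frac{(K\underline\alpha-1)\ln2}{2(1-\alpha)T}.$$

Choose $K=m^C$, where the integer $C\ge2$ satisfies $(C+2)(1-\delta)<C-1$. The instance has polynomial size, $N=O(m^{C+2})$, and $I_{\rm no}/I_{\rm yes}=\Omega(m^{C-1}/\ln m)$. So $I_{\rm no}>2N^{1-\delta}I_{\rm yes}$ for large $m$. An algorithm as in item (3), run with $\varepsilon=1/T\le I_{\rm yes}$, would decide satisfiability. ∎

### 3.2. A matching approximation by reweighted marginal chains

The exponent of $N$ in Theorem 3.1(3) cannot be improved.

**Theorem 3.3.** Let $\alpha<1$. In time polynomial in the input length and $1/\varepsilon$, one can find $L'\in\mathcal L_\otimes$ with
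$$D^\pi_{\alpha,\infty}(P\|L')\le\frac{Cd}{\underline\alpha}\,N\ln N\cdot\mathbb I^\pi_{\alpha,\infty}(P)+\varepsilon,$$
where $C$ is an absolute constant. The output is either $U$ or $\otimes_iP_\mu^{(i)}$ for some positive $\mu$.

We prepare two lemmas, in which $\alpha=1/2$. Let $(X_t)$ be the chain $P$ started from a positive rational law $\nu$, and fix $k\in\mathbb N$. Put $h(p,q):=1-\sum\sqrt{pq}$. Recall that $\sqrt h$ is a metric, and that $h$ is convex, subadditive over products and does not increase under marginalization. For $g\ge0$ define
$$h_L(x):=h(P(x,\cdot),L(x,\cdot)),\qquad\mathcal H(L):=1-\nu A_L^k\mathbf 1,$$
$$S_g:=\sum_{t=0}^{k-1}g(X_t),\qquad\Phi(g):=\mathbb E\min\{1,S_g\}.$$
The functional $\Phi$ is monotone and subadditive. The first lemma is a version of the classical Hellinger process estimates [11, Chapter V]; see also [12]. We include a proof.

**Lemma 3.4.** For every $L$, we have $\Phi(h_L)/10\le\mathcal H(L)\le12\,\Phi(h_L)$.

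*Proof.* Let $Y_t:=\prod_{s<t}\sqrt{(L/P)(X_s,X_{s+1})}$. Then $\mathbb E[Y_{t+1}\mid X_0,\dots,X_t]=Y_t(1-h_L(X_t))$, and $Y_t^2$ is a supermartingale. So for every stopping time $\tau\le k$,
$$\mathcal H_\tau:=1-\mathbb EY_\tau=\mathbb E\sum_{t<\tau}Y_th_L(X_t)\le\mathcal H(L),\qquad\mathbb E(Y_\tau-1)^2\le2\mathcal H_\tau.$$

First stop when $Y_t<1/2$ or $t=k$. Then $\Pr(\tau<k)\le8\mathcal H(L)$ and $\mathbb E\sum_{t<\tau}h_L(X_t)\le2\mathcal H(L)$. This proves the lower bound.

Next stop when $Y_t>2$, or $\sum_{s\le t}h_L(X_s)>1$, or $t=k$. Then $\mathcal H_\tau\le2\Phi(h_L)$. On $\{\tau<k\}$, either $Y_\tau>2$, in which case $Y_\tau\le2(Y_\tau-1)^2$, or else $Y_\tau\le2$ and $S_{h_L}>1$. Therefore
$$\mathcal H(L)\le\mathcal H_\tau+\mathbb E[Y_\tau;\tau<k]\le5\mathcal H_\tau+2\Phi(h_L)\le12\,\Phi(h_L).\qquad∎$$

The next lemma lowers the weights of states that share a coordinate but disagree about its next move. It borrows the filtering idea of robust statistics [8] and the symmetric charging used for vertex cover [3].

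**Lemma 3.5.** Let $\kappa=10^{-4}/d$. In time polynomial in $k$ and the lengths of $P$ and $\nu$, one can list $2k$ chains of the form $\otimes_iP^{(i)}_\mu$ with the following property. If some $L\in\mathcal L_\otimes$ has $\mathcal H(L)\le\kappa$, then some listed $L'$ has $\mathcal H(L')\le1/2$.

*Proof.* Let $p_x^i$ be the $i$th marginal of $P(x,\cdot)$. Start with $w_0\equiv1$. For $0\le j<2k$, define
$$W_j:=\prod_{t<k}w_j(X_t),\qquad\mu_j(x):=\mathbb E\Big[W_j\sum_{t<k}\mathbf 1\{X_t=x\}\Big],$$
$$e_j(x,z):=\frac1d\sum_{i:\,x^i=z^i}\frac{h(p_x^i,p_z^i)}{\mu_j^{(i)}(x^i)},\qquad\sigma_j(x):=\sum_ze_j(x,z)\mu_j(z)\in[0,1].$$
Choose $s_j(x)$ to be a nonnegative multiple of $\kappa/(2k)$ in $[\sigma_j(x)-\kappa/k,\sigma_j(x)]$, and set $w_{j+1}:=w_j\cdot(1-s_j/(2k))$. The rounding keeps all bit lengths polynomial. Each $\mu_j$ is positive and is computed by matrix products. The list consists of the chains $\otimes_iP^{(i)}_{\mu_j}$, which are unchanged when $\mu_j$ is normalized.

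Suppose that $\mathcal H(L)\le\kappa$, so that $\Phi(h_L)\le10\kappa$. Put
$$\mathcal B:=\{S_{h_L}>1\},\qquad a_j:=\mathbb E[W_jS_{s_j}],\qquad b_j:=\mathbb E[W_jS_{s_j};\mathcal B].$$
Split $\mu_j=\mu'+\mu''$ into the contributions of $\mathcal B$ and $\mathcal B^c$. If $x^i=z^i$, the triangle inequality through $L_i(x^i,\cdot)$ gives $h(p_x^i,p_z^i)\le2h_L(x)+2h_L(z)$. Viewing $e_j$ as a symmetric nonnegative matrix, we obtain
$$\mu''e_j\mu''\le4\sum_x\mu''(x)h_L(x)\le4\,\mathbb E[S_{h_L};\mathcal B^c].$$
As $\mu'$ has mass at most $k$, it follows that
$$a_j\le\mu_je_j\mu_j\le2\mu'e_j\mu_j+\mu''e_j\mu''\le2b_j+2\kappa+4\,\mathbb E[S_{h_L};\mathcal B^c].\tag{3.1}$$

Since $S_{s_j}/(2k)\le1/2$,
$$\frac34\cdot\frac{W_jS_{s_j}}{2k}\le W_j-W_{j+1}\le\frac{W_jS_{s_j}}{2k}.$$
Let $\bar a,\bar b$ be the averages over $0\le j<2k$. Telescoping gives $\bar b\le\frac43\Pr(\mathcal B)$, and $\mathbb E[1-W_j]\le\bar a$ for every $j$. Because $\Phi(h_L)=\Pr(\mathcal B)+\mathbb E[S_{h_L};\mathcal B^c]$, inequality (3.1) yields $\bar a\le4\Phi(h_L)+2\kappa\le42\kappa$. Pick $j$ with $a_j\le\bar a$. From $\min\{1,S_{s_j}\}\le1-W_j+W_jS_{s_j}$ we get
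$$\Phi(\sigma_j)\le\Phi(s_j)+\kappa\le2\bar a+\kappa\le85\kappa.$$

Let $L'=\otimes_iP^{(i)}_{\mu_j}$. By convexity, $\sum_ih(p_x^i,L'_i(x^i,\cdot))\le d\sigma_j(x)$. The triangle inequality through $L(x,\cdot)$ and $\otimes_ip_x^i$ gives
$$\sqrt{h_{L'}}\le\sqrt{h_L}+\sqrt{dh_L}+\sqrt{d\sigma_j}.$$
By Cauchy–Schwarz, $h_{L'}\le(2d+1)(2h_L+\sigma_j)$. Lemma 3.4 now gives $\mathcal H(L')\le12\cdot3d\cdot105\kappa<1/2$. ∎

*Proof of Theorem 3.3.* We first treat $\alpha=1/2$. Let $I:=\mathbb I^\pi_{1/2,\infty}(P)$, attained at $L$, and let $k_0:=\lceil8N/\varepsilon\rceil$. Let $\nu_x$ be the mixture of $\delta_x$ and the uniform mass with weights $1-\kappa/2$ and $\kappa/2$. The candidates are $U$ and the chains listed by Lemma 3.5 for all $k\le k_0$ and all $\nu=\nu_x$.

If $I>\kappa/(4N)$, then $A_U\ge P/\sqrt N$ gives $D^\pi_{1/2,\infty}(P\|U)\le\ln N\le4N\ln N\cdot I/\kappa$.

Otherwise, let $k:=\min\{k_0,\lfloor\kappa/I\rfloor\}\ge4N$, with $k=k_0$ if $I=0$. Some state $x$ has
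$$(A_L^k\mathbf 1)(x)\ge\rho(A_L)^k=e^{-kI/2}\ge1-\kappa/2.$$
Thus $\mathcal H(L)\le\kappa$ for $\nu=\nu_x$, and some candidate $L'$ has $\nu_xA^k\mathbf 1\ge1/2$, where $A:=A_{L'}$. As $A$ is substochastic, the same bound holds for all smaller powers.

If $\rho(A)<1$, let $G:=\sum_{t\ge0}A^t$. The strong Markov property for the killed chain gives $G(z,y)\le G(y,y)$. Also $A^t(y,y)\le\rho(A)^t$. Hence
$$\frac k2\le\nu_xG\mathbf 1\le\sum_yG(y,y)\le\frac N{1-\rho(A)}.$$
So in all cases $1-\rho(A)\le2N/k\le1/2$, and
$$D^\pi_{1/2,\infty}(P\|L')=-2\ln\rho(A)\le8N/k\le\max\{\varepsilon,16NI/\kappa\}.$$
We have shown that some candidate has divergence at most $16N\ln N\cdot I/\kappa+\varepsilon$.

For general $\alpha\in(0,1)$ and any fixed $L$, the function $\alpha\mapsto(1-\alpha)D^\pi_{\alpha,\infty}(P\|L)$ is either identically infinite or nonnegative and concave, being the limit of $-\frac1n\ln Z_n(L)$. Consequently,
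$$\underline\alpha\,D^\pi_{1/2,\infty}(P\|L)\le(1-\alpha)D^\pi_{\alpha,\infty}(P\|L)\le D^\pi_{1/2,\infty}(P\|L).$$
Build the candidates with tolerance $(1-\alpha)\varepsilon/2$, evaluate their divergences of order $\alpha$ within $\varepsilon/4$, and return the best. The two inequalities give the theorem with $C=16\cdot10^4$. ∎
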